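\documentclass[10pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb,fullpage,times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{obs}{Observation}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ex}{\mathrm{ex}}

\title{The best approximation factor for the log-partition function is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Unique Games Conjecture, the best polynomial-time approximation factor of every constraint satisfaction problem is the integrality gap of a semidefinite program, and it can be computed to any precision. Optimization is the zero-temperature limit of calculating a log-partition function, and \citet{LR} showed that its guarantees persist, up to constants, at all temperatures. We prove that the exact theory does not persist: unless P $=$ NP, no algorithm computes the best approximation factor for the log-partition function of a given exponential family.

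From a Turing machine we construct a finite family of pairwise interactions whose optimization problem is trivial, together with a rational $\gamma>0$. If the machine runs forever, the log-partition function has an approximation scheme for arbitrary nonnegative potentials, and the partition function has an FPTAS on all graphs at each fixed temperature. If it halts, approximating the log-partition function within $1+\gamma$ is NP-hard. We obtain a similar alternative for a single symmetric matrix with positive entries. The proof uses entropy to make a spin system run a subgroup test, and then applies the undecidability theorem behind the refutation of the Aldous--Lyons conjecture.
\end{abstract}

\section{Introduction}

\textbf{Approximation at every temperature.} An exponential family is specified by a list of functionals. Choosing where to place them, and with what potentials, gives a function $f$ on configurations and a partition function $\Z=\sum_{\mathbf x}2^{f(\mathbf x)}$.\footnote{Base 2 only rescales the potentials, and it keeps our constructions integral. We write $\log$ for $\log_2$.} As the potentials grow, approximating $\log\Z$ turns into approximating $\max f$.

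\citet{LR} asked how well $\log\Z$ can be approximated in the worst case over the potentials. For Ising models they matched the factors known for optimization, up to constants, by adding the trivial entropy bound to a semidefinite relaxation. They expected the same approach to work for many other families.

For optimization much more is known than the order of magnitude. \citet{Rag} showed that one semidefinite program is optimal for every family, assuming the Unique Games Conjecture, a proof of which has recently been announced \citep{UGT}. \citet{RS} showed how to compute the factor it achieves. It is natural to hope for a variational method that plays the same role for $\log\Z$, with a better proxy for the entropy and an equally explicit analysis. At the least, such a theory would give a positive answer to the following question.

\medskip
\emph{Given an exponential family, can one calculate the best factor to which its log-partition function can be approximated in polynomial time?}
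\medskip

We show that one cannot, even for pairwise models with no hard constraints and a ground state that is known in advance.

\medskip
\noindent\textbf{What entropy can see.} At positive temperature a spin system can inspect the graph it lives on. We combine three effects.

First, the competition between energy and entropy at a vertex sets a scale for its weighted degree. We use this to suppress a chosen phase wherever the total potential of some functional, into or out of a vertex, exceeds $1$.

Second, $\log\Z$ is convex in the potentials. Under the degree bounds, the instances most favorable to that phase are therefore tuples of permutations, that is, finite actions of a free group.

Third, vertices can carry random names, and giving two vertices the same name costs entropy. By passing names along edges, the system learns which short walks return to their starting point.

The free energy of the chosen phase thus measures the success probability of a local test on a finite action. The maximum of this probability is uncomputable, by the theorem of \citet{BCLV} and \citet{BCV}. We place an NP-hard problem inside the phase. If no action passes the test, the phase occurs only in small droplets, on every graph and at every temperature, and a cluster expansion calculates $\log\Z$. If some action passes, the hard problem is exposed.

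\section{Statements of results and prior work}

\textbf{Optimal approximation factors.} A \emph{family} $\Phi$ consists of an alphabet $\Omega$ of size $q\ge2$ and functionals $\phi_1,\dots,\phi_r:\Omega^2\to\mathbb Z_{\ge0}$. An \emph{instance} $J$ on $n$ vertices gives rational potentials $J^t_{uv}\ge0$ for $t\in[r]$ and $u\ne v$. Put
\[
f_J(\mathbf x)=\sum_{t,u,v}J^t_{uv}\,\phi_t(\mathbf x_u,\mathbf x_v),\qquad
\Z_\Phi(J)=\sum_{\mathbf x\in\Omega^n}2^{f_J(\mathbf x)},\qquad
F(J)=\log\Z_\Phi(J)-n\log q .
\]
Thus $F\ge0$ is the log-partition function measured from its value at infinite temperature. Let $\OPT=\max f_J$.

To approximate a quantity $y$ within a factor $\rho$ is to output a number in $[y,\rho y]$. Let $\rho_0(\Phi)$, $\rho(\Phi)$ and $\bar\rho(\Phi)$ be the infima of the factors achievable in polynomial time for $\OPT$, $\log\Z$ and $F$ respectively. We have $\max\{\OPT,n\log q\}\le\log\Z\le\OPT+n\log q$. Scaling the potentials, and relaxing the entropy to $n\log q$ as Li and Risteski do, gives
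\begin{equation}\label{eq:sandwich}
\rho_0(\Phi)\le\rho(\Phi)\le1+\rho_0(\Phi).
\end{equation}
We say that $\Phi$ has \emph{trivial optimization} if there is a spin $*$ such that $(*,*)$ maximizes every $\phi_t$. Then $\rho_0(\Phi)=1$.

\begin{thm}[Main]\label{t:main}
There is an algorithm which, given a Turing machine $M$ and a rational $\delta\in(0,1)$, outputs a family $\Phi$ with trivial optimization and a rational $\gamma>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $M$ does not halt, then $F$ and $\log\Z$ can be approximated within $1+\epsilon$ in deterministic time $n^{O(\log(2/\epsilon))}$ times a polynomial in the input length, for every $\epsilon\in(0,1)$. Moreover, for every fixed $\beta>0$, there is an FPTAS for $\Z$ on the instances whose nonzero potentials are at least $\beta$.
\item[(b)] If $M$ halts, then it is NP-hard to approximate $\log\Z$ within $1+\gamma$, and NP-hard to approximate $F$ within $1/\delta$. This holds on instances of bounded degree with potentials in $\{0,1\}$.
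\end{enumerate}
\end{thm}

Here an FPTAS is a deterministic algorithm that achieves factor $1+\epsilon$ in time polynomial in the input length and $1/\epsilon$. The constants in running times may depend on the family.

\begin{cor}\label{c:main}
Suppose $\mathrm P\ne\mathrm{NP}$. Then no algorithm, given $\Phi$, lists upper bounds on $\rho(\Phi)$ that converge to $\rho(\Phi)$. In particular, no algorithm computes $\rho(\Phi)$ to a requested precision. Also, no algorithm computes $\bar\rho(\Phi)$ within a fixed constant factor.
\end{cor}

\begin{proof}
For the family of Theorem \ref{t:main}, such a list would contain a number below $1+\gamma$ exactly when $M$ does not halt. The non-halting machines would then be recursively enumerable. For the last claim, $\bar\rho(\Phi)=1$ in case (a) and $\bar\rho(\Phi)\ge1/\delta$ in case (b).
\end{proof}

So no hierarchy of polynomial-time variational methods, with a computable guarantee at each level, can have guarantees that approach the optimum for every family.

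\medskip
\noindent\textbf{A single interaction.} Approximate counting is often studied for one symmetric matrix $A$ at one temperature. The input is then a simple graph $G=(V,E)$, and $\Z_A(G)=\sum_{\mathbf x}\prod_{uv\in E}A(\mathbf x_u,\mathbf x_v)$.

\begin{thm}\label{t:matrix}
There is an algorithm which, given a Turing machine $M$, outputs a symmetric matrix $A$ of positive integers and an integer $\Delta$ with the following properties. If $M$ does not halt, $\Z_A$ has an FPTAS on all graphs. If $M$ halts, it is NP-hard to approximate $\Z_A$ within $2^{|V|/(2\Delta)}$ on graphs of maximum degree less than $\Delta$.
\end{thm}

\noindent\textbf{Prior work.} Worst-case guarantees for variational methods are known under several structural assumptions. These include density and mean-field conditions \citep{Ris,JKR}. Recently \citet{LY} obtained additive error $\epsilon n$ for all log-supermodular models on the hypercube.

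Several classes of counting problems have effective classifications. Exact evaluation of $\Z_A$ is governed by a rank condition \citep{BG}. For antiferromagnetic two-spin systems, the boundary between an FPTAS and hardness is the uniqueness threshold on trees \citep{Weitz,LLY,SS}. When arbitrary unary weights are allowed, \citet{CDG} classify approximate counting problems up to the complexity of the log-supermodular case. Theorem \ref{t:matrix} shows that, unless P $=$ NP, no decidable criterion separates the easy matrices from the hard ones, even under the promise that one of these two extremes holds.

Undecidability is known for linear inequalities between homomorphism densities \citep{HN} and for the spectral gap of quantum lattice systems \citep{CPW}. From the latter work we borrow the device of letting a computation-dependent phase compete with a trivial one. Constructions on a lattice do not supply the computable gap $\gamma$, since a lattice can be cut into bounded pieces at a small cost per vertex. For that we need the theorem of \citet{BCLV} and \citet{BCV}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \citep{MIP}. Our algorithms truncate the cluster expansion of \citet{KP}, following \citet{HPR} and \citet{JKP}. Measuring a polymer by its total degree appears in \citet{GGS}. None of our proofs uses the Unique Games Conjecture.

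\section{Free energy under degree constraints}\label{s:degree}

In this section we build the phase that runs the test. In the next we make it compete with a phase of independent spins.

\begin{defn}
A \emph{port} is a pair $p=(t,\mathrm{out})$ or $p=(t,\mathrm{in})$ with $t\in[r]$. The degree $d_v^p$ of $v$ at these ports is $\sum_uJ^t_{vu}$ and $\sum_uJ^t_{uv}$ respectively. The \emph{excess} of $v$ is $\ex(v)=\sum_p\max\{d_v^p-1,0\}$. An instance is \emph{light} if every excess is zero.
\end{defn}

We write $J[U]$ for the instance induced on a set $U$ of vertices. Our goal is the following theorem.

\begin{thm}\label{t:phase}
Given $M$ and a rational $\delta\in(0,1)$, one can compute a family $\Psi$, with alphabet $\Sigma$ and functionals $\psi_1,\dots,\psi_r$ bounded by an integer $\kappa$, and an integer $a\ge\log|\Sigma|$, with the following properties.
\begin{enumerate}
\item[(a)] If $M$ does not halt, every instance on $n$ vertices satisfies
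\[
\log\Z_\Psi(J)\le(a-1)n+\kappa\sum_v\ex(v).
\]
\item[(b)] If $M$ halts, there is a polynomial-time reduction from SAT that outputs a light instance $J$ on $n$ vertices, with potentials in $\{0,1\}$, and a number $h\ge n$. If the formula is satisfiable, then $\log\Z_\Psi(J)\ge an+h$. Otherwise $\log\Z_\Psi(J[U])\le a|U|+\delta h$ for every $U$.
\end{enumerate}
\end{thm}

We first state the two results on which it rests. Let $S$ be a finite set of generators. An \emph{action} $\sigma$ on a finite nonempty set $X$ assigns a permutation $x\mapsto xs$ to each $s\in S$. This defines $xg$ for every word $g$ over $S\cup S^{-1}$. A \emph{subgroup test} is a finite set $W$ of such words and a function $D:2^W\to[0,1]\cap\mathbb Q$. The value of an action is
\[
\val(\sigma)=\frac1{|X|}\sum_{x\in X}D\bigl(\{g\in W:xg=x\}\bigr).
\]

\begin{thm}[\citealp{BCLV,BCV}]\label{t:AL}
Given a Turing machine $M$, one can compute a subgroup test and a rational $\lambda>0$ such that $\sup_\sigma\val(\sigma)=1$ if $M$ halts, and $\sup_\sigma\val(\sigma)\le1-\lambda$ otherwise. The suprema are over actions on finite sets.\footnote{The second paper turns $M$ into a tailored nonlocal game. The first turns the game into a test, with a soundness loss that is an explicit function of the game's answer length; this gives $\lambda$. A test there is a distribution over finitely many Boolean checks, and $D$ is their average. The supremum is called the sofic value.}
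\end{thm}

We may assume that, when $M$ halts, the supremum is approached by actions in which no generator has a fixed point. To arrange this, replace each generator $s$ by two new ones $s',s''$, and substitute $s's''$ for $s$ in $W$. An action of the new generators defines an action of the old ones with the same value. Conversely, an old action on $X$ gives a new one on $X\times\mathbb Z_2$ by $(x,i)s'=(xs,i+1)$ and $(x,i)s''=(x,i+1)$. It has the same value, and no generator fixes a point.

\begin{thm}[Label cover; \citealp{ALMSS,Raz,Feige}]\label{t:LC}
Given a rational $\delta>0$, one can compute $d$ and $\ell$ for which the following problem is NP-hard. The input is a $d$-regular bipartite graph with a relation $\mathcal R\subseteq R^2$ on each edge, where $R=\{0,1\}^\ell$. One must distinguish the case that some labeling of the vertices by $R$ satisfies all the edges from the case that none satisfies more than a $\delta$ fraction.\footnote{The usual instances have left degree $d_1$ and right deg $d_2$. Replacing each left vertex by $d_1$ twins and each right vertex by $d_2$ twins makes them regular without changing the optimum.}
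\end{thm}

We prove Theorem \ref{t:phase} in two steps. The first reduces arbitrary potentials to actions. We identify an action of $r$ generators with the instance in which $J^t$ is the permutation matrix of the $t$-th generator. A fixed point $v$ contributes the term $\psi_t(\mathbf x_v,\mathbf x_v)$. Such loops occur only in the analysis.

\begin{lem}\label{l:convex}
Let $\Psi$ be any family with functionals bounded by $\kappa$. If $\log\Z_\Psi(\sigma)\le\alpha n$ for every action $\sigma$ on $n$ points, then every instance on $n$ vertices satisfies $\log\Z_\Psi(J)\le\alpha n+\kappa\sum_v\ex(v)$.
\end{lem}

\begin{proof}
The function $J\mapsto\log\Z_\Psi(J)$ is convex. It is also nondecreasing, as the functionals are nonnegative. If $J$ is light, each $J^t$ is entrywise at most a doubly stochastic matrix. By the Birkhoff--von Neumann theorem, $J$ is then entrywise at most a convex combination of actions, so $\log\Z_\Psi(J)\le\alpha n$.

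For general $J$, go through the pairs $(v,p)$ one at a time. Whenever the current degree exceeds $1$, scale down the potentials contributing to it until it equals $1$. The result is light, and the total potential removed is at most $\sum_v\ex(v)$. Removing one unit of potential lowers $\log\Z_\Psi$ by at most $\kappa$.
\end{proof}

The second step expresses the value of a test as a free energy.

\begin{lem}\label{l:names}
Given a subgroup test and an integer $b\ge1$ such that $bD$ is integer-valued, one can compute a family $\Theta=(\theta_s)_{s\in S}$ and an integer $c$, at least the logarithm of its alphabet size, such that every action on $n$ points satisfies
\[
\bigl|\log\Z_\Theta(\sigma)-cn-b\,\val(\sigma)\,n\bigr|\le n .
\]
\end{lem}

\begin{proof}
Let $B$ consist of the empty word $\emptyset$ and all suffixes of words in $W$, including those words themselves. Let $m=|B|$. Choose a power of two $Q$, and then an integer $P$, so large that
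\begin{equation}\label{eq:PQ}
\bigl(1+2^{2mb}Q2^{-P}\bigr)^m\bigl(1+2^{2mb}\cdot2m/Q\bigr)\le\sqrt2 .
\end{equation}
In particular $P\ge\log Q$. Put $c=\log Q+(m-1)P$, so that $c\ge m\log Q$.

A spin is a function $y:B\to\mathbb Z_Q$. We regard $u_x=y_x(\emptyset)$ as the \emph{name} of the point $x$, and $y_x(g)$ as its record of the name of $xg$. Define
\[
\theta_s(y,y')=P\,\#\{g:sg\in B,\ y(sg)=y'(g)\}+P\,\#\{g:s^{-1}g\in B,\ y'(s^{-1}g)=y(g)\}.
\]
For one chosen generator, add to $\theta_s(y,y')$ the term $b\,D(\{g\in W:y(g)=y(\emptyset)\})$.

For a nonempty word $lg\in B$ with first letter $l$, define the \emph{error} $e_x(lg)=y_x(lg)-y_{xl}(g)$. By induction on word length, the map from configurations to pairs (names, errors) is a bijection. The exponent of a configuration is $P$ times the number of zero errors, plus $b\sum_xD(W_x)$, where $W_x=\{g\in W:y_x(g)=u_x\}$. Therefore
\begin{equation}\label{eq:names}
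\Z_\Theta(\sigma)=Q^n\,(2^P+Q-1)^{(m-1)n}\;\E\,2^{\,b\sum_xD(W_x)} .
\end{equation}
In this expectation all names and errors are independent, the names are uniform, and each error is nonzero with probability at most $Q2^{-P}$.

Let $N$ be the number of points $x$ with $W_x\ne\{g\in W:xg=x\}$. For each such point there is a $g\in W$ for which one of two things happens. Either $y_x(g)\ne u_{xg}$, or $xg\ne x$ and $u_{xg}=u_x$.

The difference $y_x(g)-u_{xg}$ is the sum of the errors along the walk from $x$ spelled by $g$. For each $g\in W$, a given error occurs in this sum for at most one $x$. So the first case affects at most $mN_1$ points, where $N_1$ is the number of nonzero errors.

For the second case, order the points. Call $z$ a \emph{repeat} if it shares its name with an earlier point of the form $zg$ or $zg^{-1}$ with $g\in W$. In the second case the later of $x$ and $xg$ is a repeat, so this case affects at most $2mN_2$ points, where $N_2$ is the number of repeats. Given the earlier names, a point is a repeat with probability at most $2m/Q$.

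Thus $N\le2m(N_1+N_2)$, and \eqref{eq:PQ} gives $\E\,2^{bN}\le2^{n/2}$. Jensen's inequality gives $\E\,2^{-bN}\ge2^{-n/2}$. Since $|\sum_xD(W_x)-n\,\val(\sigma)|\le N$, the logarithm of the expectation in \eqref{eq:names} is within $n/2$ of $b\,\val(\sigma)\,n$. By \eqref{eq:PQ} again, the logarithm of the factor in front of it lies in $[cn,cn+n/2]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:phase}]
Take the test and $\lambda$ from Theorem \ref{t:AL}, with the modification described after it. Take $d,\ell$ from Theorem \ref{t:LC} with soundness $\delta/2$. Put $w=4(\ell+3)$ and $r'=d\,2^{|R|^2}$. Choose an integer $b$ such that $bD$ is integer-valued and $b\lambda\ge wr'+1$. Let $\Theta$ and $c$ be given by Lemma \ref{l:names}.

A spin of $\Psi$ is a pair consisting of a spin of $\Theta$ and a label in $R$. The functionals $\theta_s$ act on the first coordinate. There are $r'$ further functionals, indexed by a relation $\mathcal R\subseteq R^2$ and a color $j\in[d]$. The one indexed by $(\mathcal R,j)$ equals $w$ if the pair of labels is in $\mathcal R$, and $0$ otherwise. The partition function is the product of a test part and a label part. Set
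\[
a=c+b+1+\ell\ \ge\ \log|\Sigma| .
\]

(a) If $M$ does not halt, every action on $n$ points satisfies
\[
\log\Z_\Psi(\sigma)\le\bigl(c+b(1-\lambda)+1\bigr)n+(\ell+wr')n\le(a-1)n .
\]
Now apply Lemma \ref{l:convex}.

(b) If $M$ halts, fix an action $\sigma$ of $S$ on a set $X$, with $b\,\val(\sigma)\ge b-1$, in which no generator has a fixed point. Given a label cover instance $(V,E)$, orient its edges from left to right and color them properly with $d$ colors. Our instance has vertex set $X\times V$. On each set $X\times\{v\}$ put a copy of $\sigma$. On each set $\{x\}\times V$ put a copy of the label cover instance, where an edge with relation $\mathcal R$ and color $j$ carries the functional $(\mathcal R,j)$ with potential $1$. The instance is light.

Let $n=|X||V|$ and $h=w|X||E|/2$. Since $|E|\ge|V|/2$, we have $h\ge(\ell+3)n$. If all the edges can be satisfied, then
\[
\log\Z_\Psi(J)\ge(c+b-2)n+2h=an-(\ell+3)n+2h\ge an+h .
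\]
In the other case, fix $U$. By Lemmas \ref{l:convex} and \ref{l:names}, the test part of $\log\Z_\Psi(J[U])$ is at most $(c+b+1)|U|$. A labeling of $U$ satisfies at most $(\delta/2)|X||E|$ edges, so the label part is at most $\ell|U|+\delta h$.
\end{proof}

The action $\sigma$ can be uncomputably large as a function of $M$. It affects only the size of the reduction, and none of the constants in Theorem \ref{t:phase}.

\section{Uncomputable bounds for partition functions}

We now prove Theorems \ref{t:main} and \ref{t:matrix}. Both algorithms come from one estimate, which we give first.

\medskip
\noindent\textbf{Preliminaries on cluster expansions.} Let $(X_v)_{v\in V}$ be independent random variables with finite ranges. Let $J_{uv}=J_{vu}\ge0$ be weights on pairs of distinct vertices. For each pair let $g_{uv}>-1$ be a function of $(X_u,X_v)$, identically zero if $J_{uv}=0$. Put
\[
d_v=\sum_uJ_{uv},\qquad\|U\|=\sum_{v\in U}(1+d_v),\qquad\Xi(U)=\E\prod_{\{u,v\}\subseteq U}(1+g_{uv}).
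\]
Call $U$ \emph{connected} if it is nonempty and connected by pairs of positive weight. For $|U|\ge2$ define
\[
\zeta(U)=\sum_H\E\prod_{e\in H}g_e,\qquad\tau(U)=\sum_T\prod_{e\in T}J_e,
\]
where $H$ ranges over connected graphs with vertex set $U$, and $T$ over trees with vertex set $U$. Finally let
\[
\eta(U)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\ln\Xi(U').
\]

\begin{lem}\label{l:cluster}
Suppose that $|\zeta(U)|\le e^{-4\|U\|}\tau(U)$ whenever $|U|\ge2$. Then for every $m\ge1$,
\[
\Bigl|\ln\Xi(V)-\sum_{U\ \mathrm{connected},\ \|U\|\le m}\eta(U)\Bigr|\le e^{-m}\sum_v\min\{1,d_v\}.
\]
The sets in the sum can be listed in time $|V|^{O(m)}$. If all nonzero weights are at least $\beta$, they can be listed in time $2^{m/\beta}\,\mathrm{poly}(|V|)$.
\end{lem}

\begin{proof}
Call the connected sets \emph{polymers}, and set $\zeta=0$ on singletons. Expanding the product shows that $\Xi(U)$ is the sum, over all collections of pairwise disjoint polymers inside $U$, of the product of their values of $\zeta$.

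We use the theorem of \citet{KP} in the following form. Suppose that nonnegative numbers $\alpha_v$ satisfy
\begin{equation}\label{eq:KP}
\sum_{U\ni v}|\zeta(U)|\exp\Bigl(\|U\|+\sum_{u\in U}\alpha_u\Bigr)\le\alpha_v\qquad\text{for all }v .
\end{equation}
Then there are numbers $\varphi(\mathcal C)$, indexed by sets $\mathcal C$ of polymers whose intersection graph is connected, such that for all $U$ and $v$,
\[
\ln\Xi(U)=\sum_{\mathcal C:\,\bigcup\mathcal C\subseteq U}\varphi(\mathcal C),\qquad
\sum_{\mathcal C:\,v\in\bigcup\mathcal C}|\varphi(\mathcal C)|\exp\Bigl(\sum_{U'\in\mathcal C}\|U'\|\Bigr)\le\alpha_v .
\]
By M\"obius inversion, $\eta(U)$ is the sum of $\varphi(\mathcal C)$ over those $\mathcal C$ with union $U$. So $\eta$ vanishes on disconnected sets, and $\sum_{U\ni v}|\eta(U)|e^{\|U\|}\le\alpha_v$. The error bound follows once we verify \eqref{eq:KP} with $\alpha_v=\min\{1,d_v\}$.

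Put $t_v=e^{-2(1+d_v)}$. Give a tree the product of $J_e$ over its edges and $t_u$ over its vertices as its weight. The left side of \eqref{eq:KP} is at most the total weight of trees that contain $v$ and have an edge. Let $Y_v^{(k)}$ be the total weight of trees rooted at $v$ of depth at most $k$. Then $Y_v^{(0)}=t_v\le1$, and by induction
\[
Y_v^{(k+1)}\le t_v\prod_u\bigl(1+J_{uv}Y_u^{(k)}\bigr)\le t_ve^{d_v}\le1 .
\]
Removing the one-vertex tree leaves at most $t_v(e^{d_v}-1)\le\min\{1,d_v\}$, as required.

For the first enumeration bound, note that $\|U\|\le m$ implies $|U|\le m$. For the second, grow $U$ from a root. Repeatedly decide whether to include the first undecided neighbor of the current set, and abandon the branch if $\|U\|>m$. A set with $\|U\|\le m$ has at most $m/\beta$ neighbors, which bounds the depth of the search.
\end{proof}

\noindent\textbf{Warmup: the factor two can be necessary.} For families with trivial optimization, \eqref{eq:sandwich} gives $1\le\rho\le2$. The following example shows that the upper bound cannot be improved. It also shows, in the simplest form, how a hard problem can hide in a phase of high entropy.

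\begin{obs}
For every $\epsilon>0$ there is a family with trivial optimization for which approximating $\log\Z$ within $2-\epsilon$ is NP-hard.
\end{obs}

\begin{proof}
Use Theorem \ref{t:LC} with soundness $\delta$. Let $k$ be a power of two, and let $\Omega=\{*\}\cup(R\times[k])$. For each relation $\mathcal R$, let $\phi_{\mathcal R}$ equal $1$ at $(*,*)$ and at pairs whose labels satisfy $\mathcal R$, and $0$ elsewhere. Given a label cover instance on $n$ vertices, put potential $(n\log k)/|E|$ on each edge.

If all the edges can be satisfied, then $\log\Z\ge2n\log k$. Otherwise, fix the set of vertices with spin $*$, and say it has size $pn$. By regularity it spans at most $p|E|$ edges, so $f_J\le(p+\delta)n\log k$. There are $(2^\ell k)^{(1-p)n}$ configurations with this set. Summing over the $2^n$ sets gives $\log\Z\le(1+\delta)n\log k+(\ell+1)n$. Take $\delta$ small and then $k$ large.
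\end{proof}

\subsection{Arbitrary potentials}\label{s:potentials}

Let $M$ and $\delta$ be as in Theorem \ref{t:main}. Apply Theorem \ref{t:phase} with $\delta'=\delta/6$ to obtain $\Psi,\Sigma,r,\kappa,a$. Choose an integer $L$ so large that, with $K=L(\kappa+1)$,
\begin{equation}\label{eq:L}
L\ge(2r+1)/\delta',\qquad K\,2^{-L/(2r+1)}\le e^{-4}.
\end{equation}
The family $\Phi$ has spins of two kinds, each with a \emph{mass}:
\begin{itemize}
\item a \emph{background} spin is a set $T$ of ports, and has mass $2^{-K|T|}$;
\item an \emph{active} spin is an element of $\Sigma^L$, and has mass $2^{-La}$.
\end{itemize}
To obtain the alphabet $\Omega$, multiply all masses by a common power of two that makes them integers, and take that many identical copies of each spin. The functionals are
\[
\begin{split}
\phi_t(x,x')={}&K\,\mathbf 1[x\text{ is background},\ (t,\mathrm{out})\in x]+K\,\mathbf 1[x'\text{ is background},\ (t,\mathrm{in})\in x']\\
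&+\mathbf 1[x,x'\text{ are active}]\sum_{i=1}^L\psi_t(x_i,x'_i).
\end{split}
\]
Let $*$ be the set of all ports. Each $\phi_t$ takes its maximum value $2K$ at $(*,*)$, so $\Phi$ has trivial optimization.

Let $\Z'$ be the partition function in which spins are counted with their masses. The background spins do not interact, and at a vertex $v$ they contribute
\[
z_v^0=\prod_p\bigl(1+2^{K(d_v^p-1)}\bigr)\ \ge\ 2^{K\ex(v)} .
\]
Summing over the set $U$ of active vertices gives
\begin{equation}\label{eq:decomp}
\Z'=\sum_U2^{-La|U|}\,\Z_\Psi(J[U])^L\prod_{v\notin U}z_v^0 .
\end{equation}
The total mass is $z_*=(1+2^{-K})^{2r}+|\Sigma|^L2^{-La}$, which lies in $[1,2^{2r+1}]$. We have
\begin{equation}\label{eq:F}
F=\log\Z'-n\log z_* .
\end{equation}

\noindent\textbf{Halting case}

\begin{proof}[Proof of Theorem \ref{t:main}(b)]
Use the instance of Theorem \ref{t:phase}(b) as an instance of $\Phi$. It is light with potentials in $\{0,1\}$. So each vertex has at most $2r$ neighbors, and $1\le z_v^0\le2^{2r}$.

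If the formula is satisfiable, the term of \eqref{eq:decomp} in which every vertex is active gives $\log\Z'\ge Lh$. Otherwise each of the $2^n$ terms is at most $2^{\delta'Lh+2rn}$. Since $(2r+1)n\le\delta'Lh$, equation \eqref{eq:F} gives
\begin{equation}\label{eq:gap}
F\ge(1-\delta')Lh\ \text{ if satisfiable},\qquad F\le2\delta'Lh\ \text{ otherwise}.
\end{equation}
The ratio of these bounds exceeds $1/\delta$. For $\log\Z=F+n\log q$, the inequality $h\ge n$ shows that the ratio is at least
\[
\frac{\log q+(1-\delta')L}{\log q+2\delta'L}>1 .
\]
This expression is computable from $M$ and $\delta$, whether or not $M$ halts. Choose a rational $\gamma>0$ with $1+\gamma$ below it.
\end{proof}

\noindent\textbf{Non-halting case}

Now every set of active vertices is exponentially suppressed, whatever the potentials. For a set $U$, define
\[
\omega(U)=2^{-La|U|}\,\Z_\Psi(J[U])^L\Big/\prod_{v\in U}z_v^0 .
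\]
The excess of a vertex in $J[U]$ is at most its excess in $J$. So Theorem \ref{t:phase}(a) and the choice $K=L(\kappa+1)$ give
\begin{equation}\label{eq:peierls}
\log\omega(U)\le-L\sum_{v\in U}\bigl(1+\ex(v)\bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
Put $J_{uv}=\sum_t(J^t_{uv}+J^t_{vu})$, so that $d_v=\sum_pd_v^p$. Since $1+d_v\le(2r+1)(1+\ex(v))$, inequality \eqref{eq:peierls} implies
\[
\omega(U)\le2^{-L\|U\|/(2r+1)} .
\]
Let $z_v=z_v^0+|\Sigma|^L2^{-La}$. Take independent spins $X_v$, where $X_v$ equals the background spin $T$ with probability $z_v^{-1}\prod_{p\in T}2^{K(d_v^p-1)}$, and equals each active spin with probability $z_v^{-1}2^{-La}$. Let $g_{uv}=0$ unless $X_u$ and $X_v$ are both active. In that case define it by
\[
\log(1+g_{uv})=\sum_t\sum_{i=1}^L\bigl[J^t_{uv}\,\psi_t(X_{u,i},X_{v,i})+J^t_{vu}\,\psi_t(X_{v,i},X_{u,i})\bigr].
\]
Then $\Z'=\Xi(V)\prod_vz_v$. Also $0\le\log(1+g_e)\le KJ_e$, which implies $0\le g_e\le KJ_e(1+g_e)$.

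Every connected graph on $U$ contains a spanning tree. Hence, pointwise,
\[
\sum_H\prod_{e\in H}g_e\le\sum_T\prod_{e\in T}g_e\prod_{e\notin T}(1+g_e)\le K^{|U|}\,\tau(U)\prod_e(1+g_e),
\]
where $e$ ranges over pairs in $U$. The left side vanishes unless all of $U$ is active. Taking expectations on that event, and using $z_v\ge z_v^0$ and \eqref{eq:L}, we get
\[
0\le\zeta(U)\le K^{|U|}\tau(U)\,\omega(U)\le e^{-4\|U\|}\tau(U).
\]
So Lemma \ref{l:cluster} applies. Each $\eta(U)$ with $\|U\|\le m$ can be evaluated by exhaustive summation over $(2q)^m$ terms. These numbers, and the numbers $\log z_v$, can be calculated to any polynomial number of bits with polynomial overhead. By \eqref{eq:F} we obtain $F$ with additive error $O(e^{-m}\sum_v\min\{1,d_v\})$.

Under uniform spins each $\phi_t$ has mean at least $2/q$, because of the spin $*$. Jensen's inequality therefore gives $F\ge\sum_vd_v/q$. Taking $m=\ln(q/\epsilon)+O(1)$ and adding the error bound to the estimate approximates $F$ within $1+\epsilon$, and hence also $\log\Z$. This takes the stated time.

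If all nonzero potentials are at least $\beta$, take $m=\ln(n/\epsilon)+O(1)$ instead. The additive error in $\log\Z$ is then at most $\epsilon/2$. By the second enumeration bound, the running time is polynomial in the input length and $1/\epsilon$.
\end{proof}

\subsection{A single symmetric matrix}

To prove Theorem \ref{t:matrix} we must remove the types and directions of the edges. We encode them in the degrees of the endpoints, and add a coordinate to each spin that reads the degree of its vertex.

Let $\Delta=2r+1+(4r^2+2)^{r+1}$. Take $\Phi$ from Section \ref{s:potentials} with $\delta=1/2$, and require in addition that $L\ge9(\Delta+1)$. This is possible because $r$ is fixed before $L$ is chosen.

A \emph{profile} consists of a color in $[4r^2+1]$ and, for each $t\in[r]$, an entry that is either a color or blank. Give the profiles distinct numbers in $\{2r+1,\dots,\Delta-1\}$. For $k,k'\in\{0,\dots,\Delta\}$, let $I^t_{kk'}=1$ if both are numbers of profiles and the $t$-th entry of $k$ is the color of $k'$. Otherwise let $I^t_{kk'}=0$.

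Put $C=4rK$, and choose an integer $N$ with $\Delta\,2^{C-N/(\Delta+1)}\le2^{-L}$. The rows and columns of $A$ are indexed by pairs $(k,x)\in\{0,\dots,\Delta\}\times\Omega$, each repeated $2^{N(\Delta^2-k^2)}$ times. The entries are given by
\begin{equation}\label{eq:A}
\log A\bigl((k,x),(k',x')\bigr)=2N(k+k')+\sum_t\bigl[I^t_{kk'}\,\phi_t(x,x')+I^t_{k'k}\,\phi_t(x',x)\bigr].
\end{equation}
This is a symmetric matrix of positive integers. The sum over $t$ lies in $[0,C]$.

Fix a graph $G=(V,E)$. From now on $d_v$ is the degree of $v$ in $G$, and $\|U\|=\sum_{v\in U}(1+d_v)$. The repetitions and the first term of \eqref{eq:A} together give the value $k$ at $v$ the weight
\[
\mu_v(k)=2^{N(\Delta^2+d_v^2-(d_v-k)^2)} .
\]
This is largest at $k_v=\min\{d_v,\Delta\}$. Call $v$ \emph{correct} in a configuration if its first coordinate is $k_v$, and \emph{wrong} otherwise. For $k\ne k_v$,
\[
(d_v-k)^2-(d_v-k_v)^2\ge1+\max\{d_v-\Delta,0\}\ge\frac{1+d_v}{\Delta+1}.
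\]
By the choice of $N$ it follows that
\begin{equation}\label{eq:wrong}
2^{C(1+d_v)}\sum_{k\ne k_v}\frac{\mu_v(k)}{\mu_v(k_v)}\le2^{-L(1+d_v)} .
\end{equation}
When every vertex is correct, the second coordinates form an instance $J(G)$ of $\Phi$, with potentials $J^t_{uv}=\mathbf 1[uv\in E]\,I^t_{k_uk_v}$. A wrong vertex $v$ changes the exponent of this instance by at most $Cd_v$. Therefore
\begin{equation}\label{eq:compare}
1\le\frac{\Z_A(G)}{\Z_\Phi(J(G))\prod_v\mu_v(k_v)}\le(1+2^{-L})^{|V|} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:matrix}]
\emph{Suppose that $M$ halts.} Let $J$ be the instance on $n$ vertices used in \eqref{eq:gap}. Its underlying simple graph has degrees at most $2r$. Color it greedily with $4r^2+1$ colors, so that distinct vertices within distance two get different colors. Give $v$ the profile consisting of its own color and, for each $t$, the color of its out-neighbor of type $t$, if it has one. Attach new leaves to $v$ until its degree equals the number of its profile.

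The resulting graph $G$ has degrees less than $\Delta$, and $|V|\le\Delta n$. The neighbors of a vertex have distinct colors, and $1$ is not the number of a profile. So $J(G)$ is $J$ together with isolated vertices, and $F(J(G))=F(J)$.

By \eqref{eq:compare}, $\log\Z_A(G)$ is the sum of $F(J)$, an explicitly known quantity, and an error in $[0,n]$. The gap in \eqref{eq:gap} is at least $Lh/2\ge2n$. An approximation of $\Z_A(G)$ within $2^{|V|/(2\Delta)}\le2^{n/2}$ therefore decides satisfiability.

\emph{Suppose that $M$ does not halt.} We apply Lemma \ref{l:cluster} with weight $1$ on each edge of $G$. Let the two coordinates of $X_v$ be independent. The first has law proportional to $\mu_v$. The second has the law used in the proof of Theorem \ref{t:main}(a) for the instance $J(G)$.

For an edge $uv$, define $\log(1+g_{uv})$ to be the sum over $t$ in \eqref{eq:A}, minus the background terms that $J(G)$ assigns to this edge. Those terms are already included in the laws of $X_u$ and $X_v$. So $\Z_A(G)$ is $\Xi(V)$ times an explicit product over the vertices. The functions $g_{uv}$ have three properties.
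\begin{enumerate}
\item[(i)] Always $|g_{uv}|\le2^C$.
\item[(ii)] If $u$ and $v$ are both correct, then $g_{uv}$ is the function from the proof of Theorem \ref{t:main}(a). In particular it is nonnegative, and it vanishes unless both are active.
\item[(iii)] If $u$ is correct and $d_u\ge\Delta$, then $g_{uv}=0$, because $\Delta$ is not the number of a profile.
\end{enumerate}

Fix a set $U$ with $|U|\ge2$ and a connected spanning subgraph $H$ of $G[U]$. Split $\E\prod_{e\in H}g_e$ according to the set $U_1\subseteq U$ of wrong vertices and the set $U_2\subseteq U$ of correct active vertices.

Suppose the product is nonzero. By (iii), every vertex of $U\setminus U_1$ has $1+d_v\le\Delta$. By (ii), every edge of $H$ either meets $U_1$ or lies inside $U_2$. So every vertex of $U\setminus(U_1\cup U_2)$ has a neighbor in $U_1$, and there are at most $\|U_1\|$ such vertices. Consequently
\[
\|U\|\le(\Delta+1)\bigl(\|U_1\|+|U_2|\bigr).
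\]
By (i) and (ii), the absolute value of the product is at most $2^{C\|U_1\|}\prod_{e\subseteq U_2}(1+g_e)$. Using independence, \eqref{eq:wrong} and \eqref{eq:peierls}, the contribution of the triple $(H,U_1,U_2)$ is in absolute value at most
\[
2^{-L\|U_1\|}\,\omega(U_2)\le2^{-L(\|U_1\|+|U_2|)}\le2^{-9\|U\|} .
\]
There are at most $2^{\|U\|}3^{|U|}$ triples. If $U$ is connected, then $\tau(U)\ge1$, and so
\[
|\zeta(U)|\le(6/512)^{\|U\|}\le e^{-4\|U\|}\tau(U).
\]
If $U$ is not connected, then $\zeta(U)=0$. Lemma \ref{l:cluster}, with $\beta=1$ and $m=\ln(|V|/\epsilon)+O(1)$, now gives the FPTAS.
\end{proof}

\section{Conclusion}

The trivial entropy bound places the best approximation factor for $\log\Z$ in the interval $[\rho_0,1+\rho_0]$, whose endpoints are computable under the Unique Games Conjecture. We have shown that its position inside this interval is not computable, unless P $=$ NP. The reason is that entropy lets a fixed family control degrees and detect cycles, and so run an arbitrary subgroup test on its own instance.

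Our families have very large alphabets, and the gap $\gamma$ is small and depends on the machine. The construction does not apply to Boolean spins. Nor does it apply when arbitrary unary potentials are allowed, since these could switch on the active phase directly. We leave open whether a single family can have an uncomputable real number as its best factor, and whether it is undecidable to distinguish $\rho=1$ from $\rho\ge2-\epsilon$.

\end{document}
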